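\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{\LARGE \bf Generic prestress and pervasive damping\\
for polynomial springs on 3-edge-connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the damping of a mass-spring-damper system on a graph can be made pervasive by changing only the values of its Casimirs, that is, by prestress. We consider scalar systems whose spring graph is 3-edge-connected and whose force laws are polynomials of a common degree $n\geq3$ with positive derivative. Masses and springs are otherwise arbitrary, and may all be identical. It is shown that, for all Casimir values outside an algebraic hypersurface, one damper between any two masses makes the equilibrium locally exponentially stable within its level set. For large prestress in a generic direction, all perturbations up to a fixed fraction of the stored energy decay. The main step is to prove that the characteristic polynomial of the linearized network is irreducible over the function field of the variety of equilibria. Examples show that the conclusion can fail on 2-edge-connected graphs, and for Toda springs.
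\end{abstract}

\section{Introduction}

A few dampers can bring a large network of masses and springs to rest, provided that every mode of vibration stretches one of them. In their theory of port-Hamiltonian systems on graphs, van der Schaft and Maschke \cite{SM} characterize this property of \emph{pervasive damping} for linear springs. Networks built from identical components often lack it, since symmetry produces repeated frequencies and modes in which many masses move together.

A distinctive feature of \cite{SM} is that the spring elongations are state variables in their own right. The signed sum of the elongations around a closed path is then a \emph{Casimir}, and need not be zero. Its value measures the misfit between the rest lengths of the springs, which leaves the network stressed at equilibrium. For linear springs this merely shifts the equilibrium. For nonlinear springs it also changes the stiffnesses. This suggests the following question: \emph{with the masses, force laws and dampers all fixed, can the Casimirs alone make the damping pervasive?}

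We will show that they can, and almost always do, if the masses move on a line, the spring graph is 3-edge-connected, and the force laws are polynomials of a common degree $n\geq3$ with positive derivative. This includes identical Fermi--Pasta--Ulam--Tsingou springs $f(q)=q+q^3$ on complete graphs and hypercubes of degree at least three, and on the graphs of all convex polyhedra. Outside an algebraic hypersurface of Casimir values, \emph{one damper, placed anywhere}, gives local exponential stability (Theorem \ref{thm:main}). For large prestress in a generic direction the region of attraction grows with the stored energy (Theorem \ref{thm:basin}). Moreover, for almost all Casimir values the natural frequencies are rationally independent (Proposition \ref{prop:res}). We do not prove global convergence on a fixed level set of the Casimirs.

The closest earlier results concern linear networks. If all edge weights of a connected graph can be chosen independently, then generically the Laplacian has simple spectrum \cite{PPP} and the network is controllable from one vertex \cite{GR}, whereas for equal weights symmetry is an obstruction \cite{Rahmani}. Koerts et al.\ \cite{Koerts} characterize the sets of damped vertices that work for \emph{all} parameter values. For anharmonic networks, Lie bracket conditions have been verified under restrictions on the graph or inequivalence of the potentials \cite{CE,CEHR}. That prestress can lower the symmetry of a spring network is familiar in mechanics; see e.g.\ the lattice examples in \cite{RM}.

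These results do not answer our question, because the stiffnesses are tied together by the force balance at every vertex. On a cubic graph with $N$ vertices, $N/2+1$ Casimirs have to separate $N-1$ frequencies. Furthermore, for odd force laws the stiffnesses do not vary at all to first order near the unstressed state. The constraint does matter: for Toda springs there is a 3-edge-connected graph on which a repeated frequency survives every prestress (Section \ref{sec:examples}).

Our approach is to prove that the characteristic polynomial is \emph{irreducible} over the function field of the variety of equilibria (Theorem \ref{thm:irr}). Deducing generic properties of eigenvectors from irreducibility is a known device, see \cite{Godsil,Alon}, and so is the passage to leading terms at infinity, which is used for Bloch varieties in \cite{GKT,FLM}. The new part is the irreducibility of the leading term, which we obtain by induction over contractions of the graph.

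\section{From Casimirs to stiffnesses}

Let us start with $N$ unit masses on the complete graph, joined by springs with force law $f(q)=q+q^3$ whose rest lengths fit together. If there are fewer than $N-1$ dampers, then the masses can be divided into two groups with no damper between them. These groups can oscillate rigidly against each other, at any amplitude, without dissipation. Thus $N-1$ dampers are needed. We will see that for $N\geq4$ an arbitrarily small generic misfit reduces the number needed for local exponential stability to one.

\subsection{Mass-spring-damper systems with prestress}

The \emph{spring graph} $\cG=(\mathcal V,\mathcal E)$ is a directed graph with $N\geq2$ vertices, $M$ edges and incidence matrix $B$. Parallel edges are allowed, and loops are not. Vertex $v$ carries a mass $m_v>0$, and $G=\diag(1/m_v)$. Edge $e$ carries a spring with potential $V_e$, where $V_e(0)=0$, and force law $f_e=V_e'$. The dampers form a second loopless graph on $\mathcal V$, with incidence matrix $B_d$ and positive diagonal damping matrix $R$. Following \cite[Section 3.2]{SM}, the elongations $q\in\mR^M$ and momenta $p\in\mR^N$ satisfy
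\begin{equation}\label{system}
\dot q=B^TGp,\qquad \dot p=-Bf(q)-B_dRB_d^TGp,
\end{equation}
where $f(q)=(f_e(q_e))_{e\in\mathcal E}$. The Hamiltonian is $H=\sum_eV_e(q_e)+\frac12p^TGp$.

A \emph{cut} is the set of edges between a nonempty proper subset of $\mathcal V$ and its complement. Except in Section \ref{sec:examples} we impose the following.

\begin{assumption}\label{ass}
The graph $\cG$ is 3-edge-connected, that is, every cut has at least three edges. The force laws $f_e$ are real polynomials of the same degree $n\geq3$, with $f_e'>0$ on $\mR$.
\end{assumption}

In particular $n$ is odd, and the leading coefficient $\alpha_e$ of $f_e$ is positive.

The Casimirs of (\ref{system}) are generated by the total momentum $\one^Tp$ and the class
\[
c=[q]\in\mathcal C:=\mR^M/\im B^T,\qquad \dim\mathcal C=M-N+1,
\]
see \cite[Section 4.1]{SM}. We call $c$ the \emph{prestress}. A \emph{level set} is an affine space on which $c$ and $\one^Tp$ are fixed. Since $H$ is strictly convex and proper, every level set contains exactly one equilibrium $(\bar q,\bar p)$, the minimizer of $H$. Here $G\bar p\in\spa\one$, and $\bar q=\bar q(c)$ is the unique element of $c$ with $f(\bar q)\in\ker B$. Elements of $\ker B$ will be called \emph{self-stresses}.

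\subsection{The characteristic polynomial}

The linearization of (\ref{system}) at equilibrium is a linear mass-spring-damper system with stiffnesses $k_e=f_e'(\bar q_e)$. Put $L(k)=B\diag(k)B^T$. By \cite[Theorem 4.4]{SM}, the linearization is asymptotically stable within its level sets if and only if the largest $GL(k)$-invariant subspace of $\ker B_d^T$ is $\spa\one$. In this case we say that the damping is \emph{pervasive at} $c$.

Let $W=\{x\mid\sum_vm_vx_v=0\}$, let $A(k)$ be the restriction of $GL(k)$ to $W$, and define
\[
P(\lambda,k)=\det(\lambda I-A(k)).
\]
The eigenvectors of $A(k)$ are the \emph{modes}, and the square roots of its eigenvalues are the \emph{frequencies}. The matrix-forest theorem \cite{Chaiken} gives
\begin{equation}\label{forest}
P(\lambda,k)=\det G\,\sum_F(-1)^{|F|}\,m(F)\,k^F\,\lambda^{N-1-|F|}.
\end{equation}
The sum is over all forests $F\subset\mathcal E$, with $k^F=\prod_{e\in F}k_e$, and $m(F)$ is the product of the total masses of the components of $(\mathcal V,F)$. In particular $P$ is homogeneous of degree $N-1$ and has degree at most one in every $k_e$. Furthermore, $P(0,k)$ is a nonzero multiple of the sum $\Psi(k)=\sum_Tk^T$ over all spanning trees.

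\subsection{Self-stresses of 3-edge-connected graphs}

Let $Z\subset\mC^M$ be the complex kernel of $B$, with coordinate functions $\tau_e$. The minimal linear relations among the $\tau_e$ are supported on the minimal cuts, and have coefficients $\pm1$. The \emph{cycle rank} of a graph is the dimension of its space of self-stresses. A \emph{circuit} is the edge set of a closed path without repeated vertices or edges, regardless of orientation. Two parallel edges form a circuit.

\begin{lemma}\label{lem:graph}
Let $\cG$ be 3-edge-connected.
\begin{enumerate}
\item[(i)] The forms $\tau_e$ on $Z$ are nonzero and pairwise non-proportional.
\item[(ii)] On $Z_e=\{\tau\in Z\mid\tau_e=0\}$ every $\tau_g$, $g\neq e$, is nonzero. It is proportional to at most one other form $\tau_h$, and then $\tau_h=\pm\tau_g$. We call $\{g,h\}$ a \emph{series pair} of $\cG-e$.
\item[(iii)] If $N\geq3$, then $\cG-e$ has cycle rank at least two for every edge $e$. If $N\geq5$, then $\cG-v$ has cycle rank at least two for some vertex $v$.
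\item[(iv)] There is a real self-stress whose support, as a graph on $\mathcal V$, has exactly two components.
\end{enumerate}
\end{lemma}

\begin{proof}
There are no relations with one or two terms, which gives (i) and the first claim of (ii). A series pair $\{g,h\}$ corresponds to a cut $\{e,g,h\}$. A second cut $\{e,g,h'\}$ would produce the cut $\{h,h'\}$ as symmetric difference. This proves (ii).

All degrees are at least three, so $\cG-e$ has cycle rank $M-N\geq N/2$. Deleting a vertex of minimal degree leaves $N-1$ vertices and at least $3(N-2)/2$ edges, and hence cycle rank at least $(N-2)/2$. This proves (iii).

For (iv) take a cut of minimal size $\kappa\geq3$. If one of its sides could be split into two parts joined by at most one edge, the cuts around these parts would have total size at most $\kappa+2<2\kappa$. So both sides are connected and have no bridges, and a generic self-stress vanishing on the cut has the required support.
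\end{proof}

\section{Irreducibility of the characteristic polynomial}

We first treat pure power laws, which describe the limit of large prestress (Sections \ref{sub:power}--\ref{sub:linear}). The general case is deduced in Section \ref{sub:general}.

\subsection{Power-law springs}\label{sub:power}

Let $\mu_n$ be the group of $n$-th roots of unity. Since $n$ is odd, $-1\notin\mu_n$. The complex equilibria for the force law $\tau_e=q_e^n$ form the cone
\[
X=\{q\in\mC^M\mid(q_e^n)_{e\in\mathcal E}\in Z\},
\]
to which we associate the ring
\[
\cO=\cO(\cG)=\mC[Z][q_e:e\in\mathcal E]/(q_e^n-\tau_e:e\in\mathcal E).
\]
It is a free $\mC[Z]$-module with basis $q^r$, $0\leq r_e<n$, and it is graded by $\deg q_e=1$, $\deg\tau_e=n$. The group $\mu_n^M$ acts on $X$ and $\cO$ by multiplying the coordinates $q_e$.

\begin{lemma}\label{lem:kummer}
The ring $\cO$ is an integrally closed domain, and hence $X$ is irreducible. The same holds for any finite family of nonzero, pairwise non-proportional linear forms $\tau_e$ on a finite-dimensional complex vector space $Z$.
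\end{lemma}

\begin{proof}
The $\tau_e$ are non-associated primes of $\mC[Z]$, and so they are independent modulo $n$-th powers in $\mC(Z)^*$. By Kummer theory \cite[VI.8]{Lang}, $\cO\otimes_{\mC[Z]}\mC(Z)$ is a field, with Galois group $\mu_n^M$ over $\mC(Z)$. Suppose that $\sum_rh_rq^r$, with $h_r\in\mC(Z)$, is integral. Averaging against characters shows that each $h_rq^r$ is integral, whence $h_r^n\tau^r\in\mC[Z]$. Since all $r_e<n$, this forces $h_r\in\mC[Z]$.
\end{proof}

\begin{proposition}\label{prop:power}
Let $n\geq3$ be odd and let $\cG$ be 3-edge-connected, with arbitrary positive masses. Put $k_e=a_eq_e^{n-1}$ with arbitrary $a_e>0$. Then $P\in\cO[\lambda]$ is irreducible over the fraction field of $\cO$.
\end{proposition}

The proof is by induction on $N$. For $N=2$ the polynomial has degree one. Until the end of Section \ref{sub:linear} we let $N\geq3$, assume the proposition for graphs with fewer vertices, and suppose for a contradiction that
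\begin{equation}\label{factor}
P=P_1P_2
\end{equation}
with $P_1,P_2$ monic and of positive degree in $\lambda$. By Lemma \ref{lem:kummer} both factors belong to $\cO[\lambda]$. Giving $\lambda$ degree $n-1$ makes $P$ homogeneous, and therefore $P_1$ and $P_2$ are homogeneous as well.

\subsection{Stress concentrated on a circuit}

A point $q^0\in X$ is called a \emph{regular circuit point} if its support is a circuit $C$ and $\sum_{e\in C}1/k_e(q^0)\neq0$. Near such a point the circuit is much stiffer than the rest of the graph, and the slow modes see it as a single mass. The induction hypothesis therefore places all slow modes in the same factor.

\begin{lemma}\label{lem:circuit}
The constant terms $P_1(0)$ and $P_2(0)$ do not both vanish at a regular circuit point.
\end{lemma}

\begin{proof}
By (\ref{forest}) and regularity, $0$ is a root of $P$ at $q^0$ of multiplicity exactly $d=N-|C|$. Let $d_i$ be its multiplicity in $P_i$ at $q^0$, and suppose that $d_1,d_2\geq1$.

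Form $\cG'$ by contracting $C$ to one vertex, which receives the total mass of the vertices of $C$, and deleting the chords of $C$, which have become loops. Then $\cG'$ is 3-edge-connected and has $d+1$ vertices, with $3\leq d+1<N$. Since $C$ is connected, there is a linear map $\sigma$ extending each self-stress $\tau'$ of $\cG'$ to a self-stress of $\cG$ that vanishes on the chords. Define a homomorphism $\cO(\cG)[\lambda]\to\cO(\cG')[\lambda'][[\epsilon]]$ by
\[
\lambda\mapsto\epsilon^{n-1}\lambda',\qquad
q_e\mapsto
\begin{cases}
\epsilon q_e', & e \text{ an edge of }\cG',\\
0, & e\text{ a chord of }C,\\
q_e^0\bigl(1+\epsilon^n\sigma_e(\tau')/(q^0_e)^n\bigr)^{1/n}, & e\in C.
\end{cases}
\]
A forest $F$ without chords contributes to (\ref{forest}) at order $(n-1)(N-1-|F\cap C|)$ in $\epsilon$. The least order is $(n-1)d$. It is attained by the forests $(C-e)\cup F'$, with $e\in C$ and $F'$ a forest of $\cG'$. Hence the coefficient of $\epsilon^{(n-1)d}$ in the image of $P$ is a constant times the characteristic polynomial $P_{\cG'}(\lambda')$ of $\cG'$. The constant is nonzero by regularity.

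In the image of $P_i$, the coefficient of $(\lambda')^{d_i}$ has order exactly $(n-1)d_i$. So this image has order at most $(n-1)d_i$. Since the two orders add up to $(n-1)d$, equality holds for both, and the lowest coefficient of the image of $P_i$ has degree at least $d_i\geq1$ in $\lambda'$. The product of these two lowest coefficients is a nonzero constant times $P_{\cG'}$, contrary to the induction hypothesis.
\end{proof}

\subsection{Stress on subgraphs of cycle rank two}\label{sub:curves}

Every graph of cycle rank at least two contains an edge set $J$ of one of the following types:
\begin{enumerate}
\item[(I)] two circuits $J_1,J_2$ with at most one common vertex;
\item[(II)] three internally disjoint paths $J_1,J_2,J_3$ from one vertex to another.
\end{enumerate}
Reversing an edge replaces $q_e$ by $-q_e$ and does not change $k_e$. So we may assume that the edges are oriented along the $J_j$. Let $\Gamma$ be the projective line with coordinates $(u_1:u_2)$ in case (I), and the Fermat curve $u_1^n+u_2^n+u_3^n=0$ in case (II). Both curves are smooth and irreducible. A form of degree $d$ that is not identically zero on $\Gamma$ has $d\deg\Gamma$ zeros, counted with multiplicity.

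Choose $\zeta_e\in\mu_n$, $e\in J$, such that
\begin{equation}\label{z}
z_j:=\sum_{e\in J_j}\zeta_e/a_e\neq0\quad\text{for all }j.
\end{equation}
Setting $q_e=\zeta_eu_j$ for $e\in J_j$, and $q_e=0$ for $e\notin J$, maps the cone over $\Gamma$ into $X$. We call this a \emph{test curve}. Write $y_j=u_j^{n-1}$ and $l_j=|J_j|$, so that $\sum_{e\in J_j}1/k_e=z_j/y_j$.

A maximal forest of $J$ is obtained by deleting one edge from each of two different $J_j$. Thus on a test curve (\ref{forest}) gives $P=\lambda^sQ(\lambda)$, where $s+1$ is the number of components of $(\mathcal V,J)$, and
\begin{equation}\label{Q0}
Q(0)=\text{const}\cdot\Omega\prod_jy_j^{l_j-1},\qquad
\Omega=\begin{cases}1&\text{in case (I)},\\
y_1/z_1+y_2/z_2+y_3/z_3&\text{in case (II)},\end{cases}
\end{equation}
with a nonzero constant.

The points of $\Gamma$ at which some $u_j$ vanishes will be called \emph{corners}. A corner is supported on a circuit, and it is a regular circuit point if and only if $\Omega\neq0$ there. In case (II), a corner with $u_3=0$ satisfies $y_1/y_2=-u_2/u_1\in\mu_n$, and it is irregular if and only if this number equals $-z_1/z_2$. Hence there is at most one irregular corner for each $j$. The three ratios $-z_1/z_2$, $-z_2/z_3$, $-z_3/z_1$ have product $-1$, and so cannot all lie in $\mu_n$. We conclude that \emph{a test curve has at most two irregular corners}. If all $\zeta_e=1$, then the $z_j$ are positive and there are none.

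\begin{lemma}\label{lem:degree}
One of the factors in (\ref{factor}) has degree one in $\lambda$.
\end{lemma}

\begin{proof}
For $N\leq4$ this holds since $P$ has degree at most three. For $N\geq5$, Lemma \ref{lem:graph}(iii) provides a set $J$ that misses a vertex, so that $s\geq1$. Take all $\zeta_e=1$. One of the constant terms, say $P_1(0)$, vanishes identically on $\Gamma$. By Lemma \ref{lem:circuit}, $P_2(0)$ then vanishes at no corner. In particular $\lambda^s$ divides $P_1$ on $\Gamma$, and $P_2(0)$ divides $Q(0)$. By (\ref{Q0}) the zeros of $P_2(0)$, with multiplicities, are among those of $\Omega$. Since $P_2(0)$ is a form of degree $(n-1)\deg_\lambda P_2$ and $\deg\Omega\leq n-1$, it follows that $\deg_\lambda P_2\leq1$.
\end{proof}

\subsection{Exclusion of a linear factor}\label{sub:linear}

We may now write $P=(\lambda-\ell)P_1$, where $\ell$ is a form of degree $n-1$ in $q$. We will show that $\ell$ is linear in the stiffnesses, and then that no eigenvalue of this kind exists.

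\begin{lemma}\label{lem:simple}
Every test curve contains a point at which $\ell$ is a simple root of $P$.
\end{lemma}

\begin{proof}
Suppose that $P_1(\ell)=0$ on $\Gamma$. At a zero of $\ell$ both factors of $P$ then have the root $0$. By Lemma \ref{lem:circuit}, $\ell$ vanishes at no regular corner, and in particular it is not identically zero. Hence $(\lambda-\ell)^2$ divides $Q$, and $\ell^2$ divides $Q(0)$. In case (I) it follows from (\ref{Q0}) that $\ell$ has no zeros, which is impossible.

In case (II) both $\ell$ and $\Omega$ have $n(n-1)$ zeros, and away from the corners
\begin{equation}\label{half}
\ord\ell\leq\tfrac12\ord\Omega .
\end{equation}
Consider an irregular corner, say with $u_3=0$, and normalize $u_1=1$. Then $u_3$ is a local coordinate, and $u_2$ is constant up to $O(u_3^n)$. Thus $z_1/y_1+z_2/y_2$ has order at least $n$, while $\ord\Omega=n-1$ and $\ord Q(0)=(n-1)l_3$.

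The coefficient $Q_i$ of $\lambda^i$ in $Q$ is a sum over forests obtained by deleting $i+2$ edges from $J$, at least one of them from the circuit $J_1\cup J_2$. If two or more are deleted from this circuit, the term has order at least $(n-1)(l_3-i)$. If exactly one is, then $m(F)$ does not depend on which one. Summing over this choice produces the factor $z_1/y_1+z_2/y_2$, and hence order at least $(n-1)(l_3-i-1)+n$. Therefore
\[
\ord Q_i\geq(n-1)(l_3-i).
\]
If $\ord\ell>n-1$, then $Q(0)$ would be the only term of least order in $\sum_iQ_i\ell^i=0$. So $\ord\ell\leq n-1$ at an irregular corner.

Let $b\leq2$ be the number of irregular corners. Counting the zeros of $\ell$ with the help of (\ref{half}) gives
\[
n(n-1)\leq b(n-1)+\tfrac12(n-b)(n-1),
\]
that is, $n\leq b$. This contradicts $n\geq3$.
\end{proof}

\begin{lemma}\label{lem:linear}
There are constants $\gamma_e$ such that $\ell=\sum_e\gamma_ek_e$.
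\end{lemma}

\begin{proof}
Fix $e$ and let $X_e=\{q\in X\mid q_e=0\}$. For each series pair $\{g,h\}$ of $\cG-e$, with $\tau_h=\pm\tau_g$, choose $\theta$ with $\theta^n=\pm1$ and impose $q_h=\theta q_g$. The resulting subvariety $Y\subset X_e$ is irreducible, by Lemma \ref{lem:kummer} applied to $Z_e$ with one form from each series pair omitted. The finitely many $Y$ cover $X_e$.

Every $Y$ contains a test curve. Indeed, by Lemma \ref{lem:graph}(iii) we can take $J$ in $\cG-e$. A series pair either lies in a single $J_j$ or is disjoint from $J$. For a pair in $J_j$, membership of $Y$ prescribes only the ratio $\zeta_h/\zeta_g\in\mu_n$. The sum $\zeta_g/a_g+\zeta_h/a_h$ is nonzero because $-1\notin\mu_n$. Since $n\geq3$, we can give it positive real part by multiplying $\zeta_g$ and $\zeta_h$ by a common element of $\mu_n$. Taking $\zeta_g=1$ on the unpaired edges yields (\ref{z}).

By Lemmas \ref{lem:simple} and \ref{lem:graph}(ii), the points $q^0$ with support $\mathcal E-e$ at which $\ell$ is a simple root are therefore Zariski dense in every $Y$, and so in $X_e$. Take such a point and a self-stress $\sigma$ with $\sigma_e=1$, and consider the curve in $X$ given by
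\[
q_e=\epsilon,\qquad q_g=q_g^0\bigl(1+\epsilon^n\sigma_g/(q_g^0)^n\bigr)^{1/n},\quad g\neq e.
\]
Along it $k=k(q^0)+O(\epsilon^{n-1})$. A simple root depends analytically on $k$, so that $\ell=\ell(q^0)+O(\epsilon^{n-1})$.

Write $\ell=\sum_{j<n}q_e^j\ell_j$, with $\ell_j$ independent of $q_e$. Since the other coordinates vary only by $O(\epsilon^n)$, we find $\ell_j(q^0)=0$ for $0<j<n-1$. Thus these $\ell_j$ vanish on $X_e$, and in particular on the grid $\prod_{g\neq e}\mu_nq_g^0$. As their degree is less than $n$, they are zero. Hence every $q_e$ occurs in $\ell$ with exponent $0$ or $n-1$ only.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Regard the $k_e$ as indeterminates, and put
\[
\Phi(k)=P\Bigl(\sum_e\gamma_ek_e,\;k\Bigr)=\sum_{0\leq r_e<n}k^r\,\Phi_r\bigl((k_e^n)_e\bigr).
\]
The image of $\Phi$ in $\cO$ is zero. The summands belong to different characters of $\mu_n^M$, so each of them has image zero. Cancelling $k^r$ in the domain $\cO$ and evaluating at $q=0$ gives $\Phi_r(0)=0$. Since $n\geq3$, it follows that \emph{$\Phi$ lies in the ideal generated by the cubes $k_e^3$.}

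Let $S=\{e\mid\gamma_e\neq0\}$. Suppose that $U\subset\mathcal E$ has $|U\cap S|$ even, and divide $U\cap S$ into pairs. Substitute
\[
k_g=t/\gamma_g,\quad k_h=-t/\gamma_h\quad\text{for each pair }\{g,h\},
\]
with a separate variable $t$ for each pair. Substitute a further separate variable for each edge of $U\setminus S$, and $0$ for the edges outside $U$. This sends $\ell$ to zero, and hence sends $\Phi$ to a nonzero multiple of the image of $\Psi$. On the one hand, every monomial of this image is divisible by the cube of a variable. On the other hand, no variable occurs in it with exponent above two. So every such substitution sends $\Psi$ to zero.

If $U$ is a spanning tree, the image of $\Psi$ is a nonzero monomial. Consequently every spanning tree has an odd number of edges in $S$, and in particular $S\neq\emptyset$. Any two edges of a circuit can be exchanged for each other in a suitable spanning tree. So every circuit is either contained in $S$ or disjoint from $S$.

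Since $\cG$ has no bridges, $S$ contains a circuit; let $C$ be a shortest one. We have $S\neq C$, for otherwise the forms $\tau_e$, $e\in C$, would be proportional. Suppose that $h\in S\setminus C$ is not a chord of $C$. Extend $C+h$ to a connected spanning subgraph $U$ whose only circuit is $C$. Then $|U\cap S|$ is even, and we may pair $h$ with some $g\in C$. The image of $\Psi$ is that of $\sum_{e\in C}k^{U-e}$. The term $e=g$ is the only one of degree one in the variable of the pair $\{g,h\}$, so the image is nonzero, a contradiction.

Thus all edges of $S\setminus C$ are chords. By minimality $|C|=2$, and $S$ consists of parallel edges between two vertices $u,w$. As $N\geq3$, we may assume that some edge $h$ joins $w$ to a third vertex $v$.

Choose a point of $X$ at which $\ell$ and $\kappa=\sum_{e\in S}k_e$ are both nonzero. The polynomial $\Phi$ has degree at most one in each $k_e$, $e\notin S$. By the action of $\mu_n^M$, each of its coefficients with respect to these variables vanishes on $X$. Hence $\ell$ remains a root of $P$ if these variables are given arbitrary values. Setting $k_h=x$, and the others equal to zero, we obtain
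\[
\bigl(\ell-(m_u^{-1}+m_w^{-1})\kappa\bigr)\bigl(\ell-(m_w^{-1}+m_v^{-1})x\bigr)=\kappa x/m_w^2
\quad\text{for all }x.
\]
Taking $x=0$ shows that the first factor vanishes, and then $\kappa=0$. This contradiction excludes (\ref{factor}) and completes the induction.
\end{proof}

\subsection{General polynomial springs}\label{sub:general}

The complex variety of equilibria $\{q\mid Bf(q)=0\}$ is described by the ring
\[
\cO_f=\mC[Z][q_e:e\in\mathcal E]/(f_e(q_e)-\tau_e:e\in\mathcal E).
\]

\begin{theorem}\label{thm:irr}
Under Assumption \ref{ass} the ring $\cO_f$ is a domain, and $P(\lambda,k)$, with $k_e=f_e'(q_e)$, is irreducible over its fraction field.
\end{theorem}

\begin{proof}
Like $\cO$, the ring $\cO_f$ is free over $\mC[Z]$ with basis $q^r$, $0\leq r_e<n$. Use this basis to define the leading form of an element of $\cO_f[\lambda]$, with $\deg q_e=1$, $\deg\tau_e=n$ and $\deg\lambda=n-1$. Products are reduced by the rules $\alpha_eq_e^n=\tau_e+{}$(terms of lower degree). Hence, after rescaling $q_e$ by $\alpha_e^{1/n}$, leading forms multiply as in the domain $\cO[\lambda]$. In particular $\cO_f$ is a domain. The leading form of $P$ is the polynomial of Proposition \ref{prop:power}, with $a_e=n\alpha_e^{1/n}$.

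A nontrivial factorization would give $DP=P_1P_2$ in $\cO_f[\lambda]$, with $0\neq D\in\cO_f$ and both $P_i$ of positive degree in $\lambda$. Pass to leading forms. The left-hand side still has degree $N-1$ in $\lambda$, so the degree of neither factor drops. This contradicts Proposition \ref{prop:power}.
\end{proof}

\section{Dynamical analysis}

We now return to real equilibria. By an \emph{algebraic hypersurface} in $\mathcal C$ we mean the zero set of a nonzero real polynomial. Its complement is open, dense and of full measure.

\begin{lemma}\label{lem:generic}
If $0\neq\Delta\in\cO_f$, then $\Delta(\bar q(c))\neq0$ for all $c$ outside an algebraic hypersurface.
\end{lemma}

\begin{proof}
The element $\Delta$ is integral over $\mC[Z]$. Since $\cO_f$ is a domain, a monic equation of least degree for $\Delta$ has a nonzero constant term $D(\tau)$, which is a multiple of $\Delta$. The real zeros of $D$ in $\ker B$ form a set of dimension less than $M-N+1$. So does their image under the semialgebraic map $\tau\mapsto[f^{-1}(\tau)]$, and so does the Zariski closure of this image \cite[Section 2.8]{BCR}.
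\end{proof}

Positivity of $f_e'$ was used in Theorem \ref{thm:irr} and Lemma \ref{lem:generic} only to ensure that $f_e$ is strictly increasing. Both therefore apply to the power laws $\alpha_eq_e^n$ as well.

\subsection{Pervasive damping}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There is an algebraic hypersurface $\Sigma\subset\mathcal C$, depending only on the spring graph, the masses and the force laws, such that for every prestress $c\notin\Sigma$:
\begin{enumerate}
\item[(i)] The $N-1$ frequencies are distinct, and the entries of every mode are nonzero and pairwise distinct.
\item[(ii)] For every nonempty set of dampers, with any positive damping constants, the damping is pervasive at $c$. The equilibrium of (\ref{system}) is locally exponentially stable within its level set.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ be one of the linear forms $x_a$, or $x_a-x_b$ with $a\neq b$, on $W$. None of them is zero. In a fixed basis of $W$, let $\Delta_w$ be the determinant with rows $w,wA,\dots,wA^{N-2}$. Over the fraction field of $\cO_f$, the common kernel of these rows is a proper $A$-invariant subspace. It is zero by Theorem \ref{thm:irr}, and thus $\Delta_w\neq0$ in $\cO_f$. Let $\Sigma$ be given by Lemma \ref{lem:generic} for the product of all $\Delta_w$.

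For $c\notin\Sigma$ no mode lies in the kernel of any $w$. In particular all eigenspaces are one-dimensional. Since $A$ is self-adjoint for the mass inner product, (i) follows.

The largest $GL$-invariant subspace of $\ker B_d^T$ is spanned by $\one$ and the modes that it contains. By (i) it contains none, so the damping is pervasive. The linearization along the level set is therefore asymptotically stable, which gives (ii).
\end{proof}

\begin{remark}
Part (i) also shows that the linearization without dampers is controllable on $\im B^T\times\mR^N$ by a force at any single vertex. Theorem \ref{thm:main} thus gives conclusions of the type obtained in \cite{PPP,GR} for independent edge weights, on a family of weights of codimension at least $N-1$.
\end{remark}

\subsection{The region of attraction}

For $c\neq0$ and large $t$, the potential energy stored at the equilibrium with prestress $tc$ is of order $t^{n+1}$. The next theorem shows that, in a generic direction $c$, perturbations of the same order of energy decay.

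\begin{theorem}\label{thm:basin}
Let Assumption \ref{ass} hold. For every $c$ outside an algebraic hypersurface in $\mathcal C$ there are $\eta,t_0>0$ with the following property. For $t\geq t_0$ and any nonempty set of dampers, every solution of (\ref{system}) with prestress $tc$ and
\[
H(q(0),p(0))-H(\bar q,\bar p)\leq\eta\,t^{n+1}
\]
converges exponentially to the equilibrium $(\bar q,\bar p)$ of its level set.
\end{theorem}

\begin{proof}
Subtracting the velocity of the center of mass, we may assume $\one^Tp=0$. Put $\delta=1/t$, and rescale $q$ by $t$, $p$ by $t^{(n+1)/2}$ and time by $t^{-(n-1)/2}$. The prestress becomes $c$, the energy is divided by $t^{n+1}$, and the force laws become $f_e^\delta(q_e)=\delta^nf_e(q_e/\delta)$. These are polynomial in $\delta$, with $f^0_e(q_e)=\alpha_eq_e^n$. On the level set, which no longer depends on $\delta$, denote the Hamiltonian by $H^\delta$, its minimizer by $\xi^\delta$, and the vector field \emph{without} dampers by $Y_\delta$.

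Apply Lemma \ref{lem:generic} to $f^0$. For $c$ outside an algebraic hypersurface, $\det A$ and all $\Delta_w$ are nonzero at $\xi^0$. For $a\neq b$ put $y=p_a/m_a-p_b/m_b$, and consider the map of iterated Lie derivatives
\[
O_{ab}^\delta=(y,\,Y_\delta y,\,\dots,\,Y_\delta^{2N-3}y),
\]
which vanishes at $\xi^\delta$. In displacements and velocities $(x,v)\in W\times W$, the components of its differential at $\xi^0$ are $\pm wA^jv$ and $\pm wA^{j+1}x$, where $0\leq j\leq N-2$ and $w(x)=x_a-x_b$. This differential is invertible. Hence there is a closed ball $U$ around $\xi^0$ on which, for all small $\delta$, all the maps $O_{ab}^\delta$ are injective with invertible differential.

Choose $\eta>0$ such that $H^0\geq H^0(\xi^0)+3\eta$ on $\partial U$. For small $\delta$ we have $|H^\delta-H^0|<\eta$ on $U$. The convex set $\{H^\delta\leq H^0(\xi^0)+2\eta\}$ then contains $\xi^0$ and misses $\partial U$, so it lies in $U$. It contains the compact set $\{H^\delta\leq H^\delta(\xi^\delta)+\eta\}$, which is forward invariant.

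By LaSalle's invariance principle, the limit set of a solution starting in the latter set consists of trajectories along which all dampers are idle. These are trajectories of $Y_\delta$. If $a$ and $b$ are joined by a damper, then $y=0$, and hence $O_{ab}^\delta=0$, along them. By injectivity the limit set is $\{\xi^\delta\}$. Finally, invertibility of the differential of $O_{ab}^\delta$ at $\xi^\delta$ implies that no mode has equal entries at $a$ and $b$. So the damping is pervasive and the convergence is exponential.
\end{proof}

\subsection{Absence of resonances}

Irreducibility excludes more than repeated frequencies.

\begin{proposition}\label{prop:res}
Under Assumption \ref{ass}, the frequencies $\omega_1,\dots,\omega_{N-1}$ are linearly independent over $\mathbb Q$ for almost every prestress.
\end{proposition}

\begin{proof}
For $0\neq\nu\in\mathbb Z^{N-1}$ let $\Theta_\nu$ be the product of the sums $\sum_i\nu_i'\omega_i$ over all signed permutations $\nu'$ of $\nu$. It is a symmetric polynomial in the $\omega_i^2$, and hence a homogeneous polynomial in $k$. There are countably many $\nu$. By Lemma \ref{lem:generic} and passage to leading forms, it suffices to prove that $\Theta_\nu\neq0$ in $\cO$, with $k_e=a_eq_e^{n-1}$.

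Suppose not. Then the $\omega_i$ satisfy a nontrivial integer relation in a splitting field of $P(\omega^2)$. By Proposition \ref{prop:power} the Galois group permutes the $\omega_i^2$ transitively. So \emph{every} $\omega_i$ occurs in some integer relation.

Take $\tau^0$ as in Lemma \ref{lem:graph}(iv), and put $\tau(\epsilon)=\tau^0+\epsilon^n\sigma$ with $\sigma$ a generic real self-stress. Recall from the proof of Lemma \ref{lem:generic} that every nonzero element of $\cO$ divides a nonzero polynomial in $\tau$. Hence for small $\epsilon>0$ neither the $\tau_e$ nor the discriminant of $P$ vanish at $\tau(\epsilon)$. For the same reason, taking real roots $q_e=\tau_e^{1/n}$ embeds $\cO$ into the analytic functions on a connected neighborhood of this arc in $\ker B$. The ordered frequencies $\omega_1<\dots<\omega_{N-1}$ are analytic there, and generate a splitting field. So along the arc $\omega_1$ is a fixed rational combination of the others.

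Now $A(\epsilon)=A(0)+O(\epsilon^{n-1})$ is self-adjoint, and $0$ is a simple eigenvalue of $A(0)$. Thus $\omega_i(\epsilon)=\omega_i(0)+O(\epsilon^{n-1})$ for $i\geq2$, and consequently $\omega_1=O(\epsilon^{n-1})$. However, some spanning tree has only one edge outside the support of $\tau^0$. Therefore $\Psi$, and with it $\omega_1^2$, is bounded below by a positive multiple of $\epsilon^{n-1}$. This is a contradiction.
\end{proof}

\section{The role of the assumptions}\label{sec:examples}

An eigenspace of $A$ of dimension two contains a mode with $x_a=x_b$, whatever $a$ and $b$ are. So a repeated frequency prevents any single damper from being pervasive. In the following two examples this happens for \emph{every} prestress.

\subsection{Two-edge-connected graphs}

Take a ring of $N\geq3$ equal masses with identical springs, oriented cyclically. A self-stress has the same value on all edges. Hence at every equilibrium the stiffnesses are equal, and $L$ is a multiple of the Laplacian of the ring, which has a double eigenvalue. Thus 3-edge-connectivity cannot be weakened to 2-edge-connectivity in Theorem \ref{thm:main}.

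\subsection{Toda springs}

Take unit masses on the complete bipartite graph $K_{3,5}$, which is 3-edge-connected, and orient all edges from the smaller side to the larger one. Let $f_e(q_e)=\exp(q_e)-1$. The potentials are analytic, strictly convex and proper, and the stiffnesses are $k_e=1+\tau_e$. At equilibrium the tensions at each vertex sum to zero. Hence every vertex on the larger side has total stiffness $3$.

The vectors supported on the larger side and annihilated by the $3\times5$ matrix of stiffnesses form a space of dimension at least two. They are eigenvectors of $L$ with eigenvalue $3$. So although the prestress changes every stiffness, and destroys the symmetry of the graph, the repeated frequency persists. Nonlinearity of the springs is by itself not sufficient for Theorem \ref{thm:main}.

\section{Conclusions}

We have shown that the Casimirs of a nonlinear mass-spring-damper system can decide whether its damping is pervasive. For scalar polynomial springs of a common degree at least three and of positive stiffness, on a 3-edge-connected graph, generic prestress makes every mode visible to every damper. This holds regardless of the symmetry of the network, and requires no change in masses or force laws.

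Three questions remain open. The first is whether, for generic prestress, \emph{all} solutions converge; Theorem \ref{thm:basin} covers those whose excess energy is a small fraction of a large stored energy. The second is to determine exactly which graphs with cuts of one or two edges satisfy the conclusion of Theorem \ref{thm:main}. The third is the extension to springs in $\mR^3$ and to the spatial mechanisms of \cite{SM}, where prestress also produces transverse stiffness.

\end{document}
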